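\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Multiplier Rule with Error $\eps$ for Near Optimal Control of Linear
Forward-backward Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
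\maketitle

\begin{abstract}
This paper treats $\eps$-optimal controls of linear forward-backward
stochastic differential equations with controlled diffusion and with costs
that are $C^2$ in the state and have bounded Hessians. The control domain may
be nonconvex and unbounded. For such systems Zhang, Huang and Li
[arXiv:1203.1774] stated a minimum condition with error $O(\eps^\beta)$,
$\beta<1/3$. We prove a minimum condition with error at most $\eps$ for a
slightly perturbed Hamiltonian. The perturbation consists of multipliers in
the adjoint data and a Gaussian averaging of the cost. The multipliers and the
Gaussian means and covariances are all $O(\eps^{1/2})$ in $L^2$. The cost
multiplier equals one, and no modulus of continuity of the Hessians is
required. For bounded domains we deduce an error $O(\eps^{1/2})$ with the
unperturbed first order adjoint processes, provided the Hessians are averaged
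over a ball of radius $\eps^\delta$, $0<\delta<1/4$. Examples show that the
error $\eps$, the overall size $\eps^{1/2}$ of the perturbation and the
threshold $1/4$ cannot be improved. For two classes of strongly convex
problems with separated costs, the condition also implies
$O(\eps)$-optimality.
\end{abstract}

\section{Introduction}\label{sect:1}

A backward stochastic differential equation (BSDE in short) determines an
adapted process from its terminal value. Together with a forward equation it
forms a forward-backward system (FBSDE in short), the usual model for a price
or a recursive utility driven by a controlled state. When the diffusion is
controlled and the control domain is not convex, the maximum principle needs
the second order adjoint equation of Peng \cite{P}. Forward-backward versions
of this principle are due to Yong \cite{Y}, Wu \cite{W} and Hu \cite{H}.

On a nonconvex domain the infimum of the cost is often not attained, and a
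numerical method returns only an approximate minimizer in any case. One
therefore asks how accurately an $\eps$-optimal control satisfies the minimum
condition. For forward systems, Zhou \cite{Z} obtained the error
$O(\eps^\beta)$ for all $\beta<1/3$, and Meng and Shen \cite{MS} reached
$\beta=1/3$. The cubic descent estimate of Ji and Xu \cite[Theorem 3.3]{JX},
proved for Lipschitz Hessians, corresponds to the same exponent. Related
descent estimates on convex domains are given by Ji and Liu \cite{JL}. For
FBSDEs, near optimality was studied in \cite{BKM,HLW} with uncontrolled
diffusion and in \cite{HHLW} on convex domains. The work closest to ours is
that of Zhang, Huang and Li \cite{ZHL}. Their Theorem 1 concerns linear FBSDEs
with controlled diffusion and a nonconvex domain. It gives the error
$O(\theta_0\eps^\beta)$, $\beta<1/3$, for adjoint equations containing two
multipliers: a cost multiplier $\theta_0\ge0$, which may vanish, and a random
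variable $\theta_1$ in the terminal condition.

We keep this system and the use of multipliers, and raise the exponent to one.
In Theorem \ref{thm:1} the error is $\eps$ itself, the cost multiplier is one,
and the other multipliers are $O(\eps^{1/2})$. There are more multipliers than
in \cite{ZHL}, and one of them is a narrow Gaussian averaging of the cost.
Some perturbation of this kind is unavoidable. For the unperturbed Hamiltonian
the exponent cannot exceed $1/2$ even for quadratic costs, and no positive
exponent is valid for all costs with bounded continuous Hessians. For bounded
domains the theorem has two consequences that contain no additive multipliers.
The first is a condition of order $\eps^{1/2}$ in which only the Hessians are
averaged. The second assumes Lipschitz Hessians and says that the unperturbed
\emph{pointwise} condition holds, within any fixed weighted tolerance, outside
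a set of measure $O(\eps)$. Finally, in two strongly convex cases with
separated costs, our condition characterizes $\eps$-optimality up to a
constant factor. By comparison, the sufficient condition of \cite{Z}, which
assumes only convexity, loses a square root.

The proof does not use Ekeland's principle. We switch at random among finitely
many controls on a fine time grid. For a fixed Brownian path the state is then
a sum of independent vectors, and it is asymptotically Gaussian. Near
optimality thus gives one inequality for each mixture of controls, with a
multiplier depending on the mixture. A separation argument produces a single
multiplier that serves for all controls. The appearance of an additional noise
under relaxation is classical, see El Karoui and M\'el\'eard \cite{EM}.
Conditions with error $\eps$ in deterministic problems go back to Gabasov,
Kirillova and Mordukhovich \cite{GKM} and, under convexity, to Moussaoui and
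Seeger \cite{MoS}. The idea of one nearby derivative that works in all
directions comes from the mean value inequality of Clarke and Ledyaev
\cite{CL}. Convex hulls of derivatives over a small ball were introduced by
Goldstein \cite{G}.

Section \ref{sect:2} formulates the problem, and Section \ref{sect:3} states
the results. Section \ref{sect:4} contains the examples on sharpness, and
Section \ref{sect:5} concludes. The proofs are collected in the Appendix.

\section{Notation and preliminaries}\label{sect:2}

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$
with augmented natural filtration $\{\mathcal F_t\}$, and let
$\E_t=\E[\,\cdot\mid\mathcal F_t]$. All processes are progressively
measurable. Vectors carry the Euclidean norm and matrices the operator norm.
The cone of positive semidefinite $n\times n$ matrices is $\mathbf S^n_+$.

To handle initial, running and terminal costs together, let $\nu$ be Lebesgue
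measure on $[0,1]$ plus unit masses at $0$ and $1$, and put
\[
\II[f]=\E\int_{[0,1]}f(t)\,\nu(\mathrm dt),\qquad
\|f\|_s=\II\big[|f|^s\big]^{1/s}.
\]
For $m\in\R^n$ and $S\in\mathbf S^n_+$, let $\cG_{m,S}f(X)$ be the mean of
$f(X+m+S^{1/2}\xi)$ over a standard Gaussian vector $\xi$. If $f$ is $C^2$
with bounded Hessian, It\^o's formula gives
\begin{equation}\label{gauss}
\cG_{m,S}f(X)=f(X+m)+\frac12\int_0^1\tr\big(S\,\cG_{m,\tau S}f_{XX}(X)\big)\dd\tau .
\end{equation}
The letter $K$ denotes a constant that may change from line to line.

\subsection{Formulation of the Problem and Basic Assumptions}

Let $\UU\subset\R^d$ be any nonempty set. The state
$X=(x,y)\in\R^{n_1}\times\R^{n_2}=\R^n$ solves
\begin{equation}\label{sys}
\left\{\begin{aligned}
\mathrm dx&=(Ax+Bu)\dd t+(Cx+Du)\dd W,& x(0)&=x_0,\\
\mathrm dy&=-(ax+by+cu)\dd t+z\dd W,& y(1)&=Mx(1).
\end{aligned}\right.
\end{equation}
Here $A,B,C,D,a,b,c$ are bounded measurable deterministic matrix functions of
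$t$, and $M$ is a constant matrix. The cost is
\[
J(u)=\E\Big[\int_0^1l(t,X(t),u(t))\dd t+\phi(x(1))+\gamma(y(0))\Big].
\]
We redefine $l(0,X,v)=\gamma(y)$ and $l(1,X,v)=\phi(x)$, so that
$J(u)=\II[l(t,X,u)]$. At $t=0$ and $t=1$ all controls are set equal to one
fixed point of $\UU$.

\begin{enumerate}
\item[\textbf{(H1)}] The function $l$ is Borel, continuous in $v$ and $C^2$ in
$X$. There is $L>0$ such that $|l_{XX}(t,X,v)|\le L$ and
$|l_X(t,0,v)|\le L(1+|v|)$ on $[0,1]\times\R^n\times\UU$.
\end{enumerate}
This is the hypothesis of \cite{ZHL}, with the regularity of $l$ itself
written out. A $\UU$-valued process $u$ is \emph{admissible} if
$\E\int_0^1(|u|^2+|l(t,0,u)|)\dd t<\infty$. In that case \eqref{sys} has a
unique square integrable solution and $J(u)$ is finite.

\medskip\noindent\textbf{Problem $(C)$.} Minimize $J$ over the admissible
controls.

\begin{definition}
Let $\eps>0$. An admissible control $u$ is $\eps$-optimal if
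$J(u)\le\inf J+\eps$.
\end{definition}

The infimum need not be attained.

\section{Main Result}\label{sect:3}

\subsection{Necessary Condition of Near Optimality}

We first write the adjoint equations for general data. For a process
$g=(g_1,g_2)$ in $\R^{n_1}\times\R^{n_2}$ with $\|g\|_2<\infty$, the first
order equation is
\begin{equation}\label{adj1}
\left\{\begin{aligned}
-\mathrm dp&=(A^\top p-a^\top q+C^\top k+g_1)\dd t-k\dd W,
&p(1)&=g_1(1)+M^\top\big(g_2(1)-q(1)\big),\\
\mathrm dq&=(b^\top q-g_2)\dd t,&q(0)&=-g_2(0).
\end{aligned}\right.
\end{equation}
Define $\Phi$, $\Pi$ and $\Lambda$ by
\[
\mathrm d\Phi=A\Phi\dd t+C\Phi\dd W,\quad\Phi(0)=I;\qquad
-\dot\Pi=\Pi A+b\Pi+a,\quad\Pi(1)=M;\qquad
\Lambda=\begin{pmatrix}I\\ \Pi\end{pmatrix},
\]
and put $\Psi(\tau,t)=\Lambda(\tau)\Phi(\tau)\Phi(t)^{-1}$ for $t\le\tau$. For
a symmetric $n\times n$ matrix process $\Gamma$ with $\|\Gamma\|_s<\infty$ for
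some $s>1$, the second order adjoint process is
\begin{equation}\label{adj2}
P[\Gamma](t)=\E_t\int_{[t,1]}\Psi(\tau,t)^\top\Gamma(\tau)\Psi(\tau,t)\,
\nu(\mathrm d\tau),\qquad 0<t\le1 .
\end{equation}
This is the usual representation of the solution of
\[
-\mathrm dP=\big(A^\top P+PA+C^\top PC+C^\top Q+QC+\Lambda^\top\Gamma\Lambda\big)\dd t-Q\dd W,
\qquad P(1)=(\Lambda^\top\Gamma\Lambda)(1).
\]

\begin{definition}
A multiplier is a quadruple $\lambda=(\theta,\rho,\Theta,\pi)$ of processes.
The first three take values in $\R^n$, $\R^{n_1}$ and $[0,\infty)$, and
$\pi_t(\mathrm dm,\mathrm dS)$ is a probability measure on
$\R^n\times\mathbf S^n_+$. We put
\[
\fm(\pi)=\II\Big[\int|m|^2\dd\pi_t\Big]^{1/2},\qquad
\fs_r(\pi)=\II\Big[\int(\tr S)^r\dd\pi_t\Big]^{1/r}.
\]
We require $\|\theta\|_2$, $\|\rho\|_2$, $\fm(\pi)$, $\fs_1(\pi)$ and, for
some $s>1$, $\|\Theta\|_s$ to be finite.
\end{definition}

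Fix an admissible control $u$ with state $X$, and a multiplier $\lambda$. The
averaged cost and Hessian are
\begin{align*}
l^\pi(t,v)&=\int\cG_{m,S}\,l(t,\cdot,v)(X(t))\dd\pi_t,\\
\Gamma^\pi(t)&=\int\Gamma_{m,S}(t)\dd\pi_t,\qquad\text{where}\quad
\Gamma_{m,S}(t)=\int_0^1\cG_{m,\tau S}\,l_{XX}(t,\cdot,u(t))(X(t))\dd\tau .
\end{align*}
Let $(p,q,k)$ solve \eqref{adj1} with $g=l_X(t,X,u)+\theta$, and let
$P=P[\Gamma^\pi+\Theta I]$. The increment of the Hamiltonian is
\begin{equation}\label{ham}
\begin{aligned}
\cH^\lambda(t,v)={}&\big\langle B^\top p-c^\top q+D^\top(k+\rho),\,v-u(t)\big\rangle
+l^\pi(t,v)-l^\pi(t,u(t))\\
&+\tfrac12\big\langle PD(v-u(t)),D(v-u(t))\big\rangle ,
\end{aligned}
\end{equation}
and the defect in the minimum condition is
\[
\Delta^\lambda(t)=-\inf_{v\in\UU}\cH^\lambda(t,v)\in[0,\infty].
\]
The superscript $0$ refers to the unperturbed objects, for which
$\theta,\rho,\Theta$ vanish and $\pi_t$ is the point mass at $(0,0)$. Thus
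$\Delta^0=0$ is the usual minimum condition.

\begin{theorem}\label{thm:1}
Assume (H1). There is a constant $K_1$, depending only on $L$ and the
coefficients of \eqref{sys}, with the following property. Let $\eps,\sigma>0$,
$r>1$ and $r'=r/(r-1)$. Then every $\eps$-optimal control has a multiplier
$\lambda$ such that
\begin{equation}\label{main}
\E\int_0^1\inf_{v\in\UU}\cH^\lambda(t,v)\dd t\ \ge\ -\eps
\end{equation}
and
\begin{equation}\label{size}
\|\theta\|_2+\|\rho\|_2+\fm(\pi)\le K_1\sqrt\eps,\qquad
\fs_r(\pi)\le\sigma,\qquad \|\Theta\|_{r'}\le\frac{2\eps}{\sigma}.
\end{equation}
For $r=2$ and $\sigma=\sqrt\eps$, all five quantities in \eqref{size} are
$O(\sqrt\eps)$.
\end{theorem}

\begin{remark}
In the notation of \cite{ZHL}, the unperturbed equation \eqref{adj1}
corresponds, after rescaling, to $\theta_0=1$ and $\theta_1=q(1)$. There are
two differences. The sign of $b^\top q$ is the one required by the duality
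\eqref{dual1}. Also, $P^0$ replaces the upper left entry $P_1$ of their matrix
equation. The two agree when $l_{xy}=l_{yy}=0$, but in general the replacement
is needed. Take $\mathrm dx=u\dd W$, $a=b=c=0$, $M=1$, $l=y^2-x^2$,
$\phi=\gamma=0$ and $\UU=\{-1,0,1\}$. Then $y=x$ and $J\equiv0$, so $u=0$ is
optimal. Here $P^0=0$, whereas $P_1(t)=-2\theta_0(1-t)$. If $\theta_0>0$, the
minimum condition with $P_1$ cannot hold at both $v=1$ and $v=-1$.
\end{remark}

\subsection{Bounded Control Domains}

For a bounded symmetric matrix process $\Gamma$, let $\Delta[\Gamma]$ be the
defect obtained from $\cH^0$ by replacing $P^0$ with $P[\Gamma]$ and changing
nothing else.

\begin{corollary}\label{cor:1}
Assume (H1) and let $\UU$ be bounded. Let $0<\beta\le1/2$ and
$0<\delta<(1-\beta)/2$. There is a constant $K$ such that, for each
$\eps\in(0,1]$ and each $\eps$-optimal $u$, some process
\begin{equation}\label{hull}
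\Gamma(t)\in\operatorname{conv}\big\{l_{XX}(t,X',u(t)):\ |X'-X(t)|\le\eps^\delta\big\}
\end{equation}
satisfies $\E\int_0^1\Delta[\Gamma](t)\dd t\le K\eps^\beta$. In particular,
the order $\eps^{1/2}$ holds for every $\delta\in(0,1/4)$.
\end{corollary}

\begin{remark}
If $x$ is scalar, as in \cite{ZHL}, this condition is fully explicit. Indeed,
increasing the scalar $\Lambda^\top\Gamma\Lambda$ increases $P[\Gamma]$ and
decreases the defect. So one may drive the second order equation by the
maximum of $\Lambda^\top l_{XX}(t,X',u(t))\Lambda$ over the ball in
\eqref{hull}.
\end{remark}

Remark 2 of \cite{ZHL} points out that integral and pointwise conditions are
not equivalent for near optimal controls. An integral bound of order
$\eps^\beta$ controls the exceptional set only to order $\eps^\beta$. Theorem
\ref{thm:1} controls it to order $\eps$.

\begin{corollary}\label{cor:2}
Assume (H1) and let $\UU$ be bounded. Suppose that, uniformly in
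$(t,v)\in[0,1]\times\UU$, the map $l_{XX}(t,\cdot,v)$ is Lipschitz (case
$j=1$) or has a bounded Lipschitz derivative (case $j=2$). There is a constant
$K$ such that, for all $\eps>0$, every $\eps$-optimal control satisfies
\[
(\mathrm dt\otimes\mathbb P)\big\{\Delta^0(t)>\eta\,(1+|X(t)|)\big\}
\le K\,\eps\,\eta^{-1-2/j},\qquad0<\eta\le1 .
\]
\end{corollary}

\subsection{A Converse}

We call a function $f$ \emph{$\mu$-convex} if $f-\mu|\cdot|^2$ is convex.

\begin{theorem}\label{thm:2}
Assume (H1), and let $l(t,X,v)=l_1(t,X)+l_2(t,v)$ for $0<t<1$. Suppose that
one of the following holds for some $\mu>0$.
\begin{enumerate}
\item[(a)] $\UU$ is bounded and convex, $l_1(t,\cdot)$, $\phi$, $\gamma$ are
convex, and $l_2(t,\cdot)$ is $\mu$-convex.
\item[(b)] $\UU$ is arbitrary, $D=0$, and $l_1(t,\cdot)$, $\phi$, $\gamma$ are
$\mu$-convex.
\end{enumerate}
If an admissible control $u$ has a multiplier satisfying \eqref{main} and
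\eqref{size} with $r=2$ and $\sigma=\sqrt\eps$, then $u$ is $K\eps$-optimal,
where $K$ is independent of $u$ and $\eps$.
\end{theorem}

\section{Examples}\label{sect:4}

In this section $x$, $y$ and $u$ are scalar, and all data not mentioned are
zero. In particular $x_0=0$, $y\equiv0$ and $\Psi=(1,0)^\top$.

\begin{example}[\textbf{The error}]\label{ex:1}
Let $\UU=\{0,1\}$ and $l(t,X,v)=v$ for $0<t<1$. For every multiplier,
$\Delta^\lambda(t)=u(t)$, so $\E\int_0^1\Delta^\lambda\dd t=J(u)-\inf J$. Hence
the right side of \eqref{main} cannot be improved, even by a constant factor.
\end{example}

\begin{example}[\textbf{The first order multiplier}]\label{ex:2}
Let $\UU=[-1,1]$, $B=1$, $\phi(x)=x^2$ and $\eps\le1$. The control
$u\equiv\sqrt\eps$ is $\eps$-optimal. For every multiplier,
$\E p(t)\ge2\sqrt\eps-\|\theta\|_1$. Taking $v=\sqrt\eps-1$ gives
$\Delta^\lambda\ge p$, whence
\[
\E\int_0^1\Delta^\lambda\dd t+\|\theta\|_1\ge2\sqrt\eps .
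\]
So the order $\sqrt\eps$ of $\theta$ in Theorem \ref{thm:1} is optimal. With
$\theta=0$, as in Corollary \ref{cor:1}, no exponent above $1/2$ is possible.
\end{example}

\begin{example}[\textbf{The averaging and the second order multiplier}]\label{ex:3}
Fix $\beta\in(0,1/2]$ and put $s=2\beta/(1-\beta)\in(0,2]$. Choose a
nonnegative $\chi\in C_c^\infty(-2,2)$ with $\chi(x)=1-x^2/2$ on $[-1,1]$. Let
\[
R_i=10^{-i},\qquad\phi(x)=\sum_{i\ge1}R_i^{2+s}\chi(x/R_i-3).
\]
The summands have disjoint supports. So $\phi$ is $C^2$ with compact support,
$|\phi''(x)|\le K|x|^s$, and $\phi\ge0=\phi(0)$. Let $\UU=[-1,1]$,
$B=2\cdot\mathbf 1_{[0,1/2]}$ and $D=\mathbf 1_{(1/2,1]}$. Then (H1) holds and
$\inf J=0$.

The control $u_i=3R_i\mathbf 1_{(0,1/2]}$ gives $x(1)=3R_i$ and
$J(u_i)=\eps_i:=R_i^{2+s}$. Note that $R_i^s=\eps_i^\beta$ and
$R_i^2=\eps_i^{1-\beta}$. We have $\phi''(3R_i+\xi)=-R_i^s$ for $|\xi|\le R_i$.
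For $|\xi|>R_i$ we have $|\phi''(3R_i+\xi)|\le K|\xi|^s\le KR_i^{s-2}\xi^2$.
Hence there is $K_2>0$ with
\[
\phi''(3R_i+\xi)\le-\eps_i^\beta\big(1-K_2\,\xi^2/\eps_i^{1-\beta}\big),
\qquad\xi\in\R .
\]
For $t\in(1/2,1)$, averaging \eqref{ham} over $v=\pm1$ gives
$\Delta^\lambda(t)\ge-P(t)/2$. By \eqref{adj2}, every multiplier for $u_i$
therefore satisfies
\begin{equation}\label{lower}
4\,\E\int_0^1\Delta^\lambda\dd t+\|\Theta\|_1\ \ge\
\eps_i^\beta\Big(1-K_2\,\frac{\fm(\pi)^2+\fs_1(\pi)}{\eps_i^{1-\beta}}\Big).
\end{equation}
We draw three conclusions.

(i) Take $\sigma=\eps_i^{1-\beta}/(12K_2)$. Suppose that \eqref{main} and the
first two bounds in \eqref{size} hold. Since $\nu$ has mass $3$,
\eqref{lower} gives
$\|\Theta\|_{r'}\ge\eps_i^\beta/6=\eps_i/(72K_2\sigma)$ for large $i$. So the
last bound in \eqref{size} has the right order. The case $\beta=1/2$ also
shows that $\fs_2(\pi)$ and $\|\Theta\|_2$ cannot both be made $o(\sqrt\eps)$
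in Theorem \ref{thm:1}.

(ii) If $\delta\ge(1-\beta)/2$, every $\Gamma$ as in \eqref{hull} has
$\E\int_0^1\Delta[\Gamma]\dd t\ge\eps_i^\beta/4$. Applying this with a slightly
smaller $\beta$ shows that Corollary \ref{cor:1} is false for
$\delta>(1-\beta)/2$.

(iii) We have $\E\int_0^1\Delta^0\dd t\ge\eps_i^\beta/4$, and $\beta$ can be
arbitrarily small. So (H1) alone gives no power rate for the unperturbed
condition. In this example the inequality of \cite[Theorem 1]{ZHL}, with any
exponent larger than $\beta$, can hold for large $i$ only with $\theta_0=0$,
and it then reads $0\ge0$. The proof of their Lemma 5 uses a Lipschitz bound on
the Hessians, which is not part of (H1).
\end{example}

\section{Concluding Remarks}\label{sect:5}

For linear FBSDEs under (H1), a perturbation of the Hamiltonian of size
$O(\eps^{1/2})$ brings the error in the minimum condition down to $\eps$, on
any control domain. Neither order can be improved. We have not decided whether
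the component $\rho$ can be omitted, nor whether Corollary \ref{cor:1} holds at
the endpoint $\delta=(1-\beta)/2$. Linearity is used to write the randomized
state as a sum of independent vectors, and we make no claim for nonlinear
systems.

\appendix
\section*{Appendix}

\section{The Proof of Theorem \ref{thm:1}}

We need four lemmas. For a square integrable $\R^d$-valued process $h$, let
$X[h]=(x[h],y[h])$ solve \eqref{sys} with $x_0=0$ and control $h$. The map
$h\mapsto X[h]$ is linear. For bounded $h$ put
\begin{align*}
V[h](t)&=\int_0^t\Phi^{-1}(B-CD)h\dd\tau+\int_0^t\Phi^{-1}Dh\dd W,\\
S[h](t)&=\int_0^t\Psi(t,\tau)\,(Dhh^\top D^\top)(\tau)\,\Psi(t,\tau)^\top\dd\tau .
\end{align*}
The suprema of $|\Phi|$ and $|\Phi^{-1}|$ have moments of all orders. Hence
$\|S[h]\|_s<\infty$ for all $s<\infty$.

\begin{lemma}\label{lem:1}
(i) For bounded $h$,
\begin{equation}\label{repr}
\big|X[h](t)-\Lambda(t)\Phi(t)V[h](t)\big|\le K\,\E_t\int_t^1|h|\dd\tau .
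\end{equation}
(ii) The solution of \eqref{adj1} satisfies
$\E\int_0^1(|p|^2+|q|^2+|k|^2)\dd t\le K\|g\|_2^2$. For square integrable $h$,
\begin{equation}\label{dual1}
\II\big[\langle g,X[h]\rangle\big]
=\E\int_0^1\langle B^\top p-c^\top q+D^\top k,h\rangle\dd t .
\end{equation}
(iii) For $s>1$ we have $\E\int_0^1|P[\Gamma]|^s\dd t\le K\|\Gamma\|_s^s$,
with $K$ depending on $s$. There is $K_0>0$ such that $|P[\Gamma]|\le K_0$
whenever $|\Gamma|\le1$. For bounded $h$,
\begin{equation}\label{dual2}
\II\big[\tr(\Gamma S[h])\big]=\E\int_0^1\langle P[\Gamma]Dh,Dh\rangle\dd t,
\qquad \II\big[\tr S[h]\big]\le K_0\,\E\int_0^1|Dh|^2\dd t .
\end{equation}
\end{lemma}

\begin{proof}
(i) It\^o's formula gives $x[h]=\Phi V[h]$. By the equation for $\Pi$, the
process $\hat y=y[h]-\Pi x[h]$ has drift $-b\hat y-(c+\Pi B)h$ and terminal
value $0$. Solving this linear BSDE gives \eqref{repr}.

(ii) Solve first for $q$ and then for $(p,k)$. The bound is the standard
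estimate for linear equations. The drift of
$\langle p,x[h]\rangle+\langle q,y[h]\rangle$ is
\[
-\langle g,X[h]\rangle+\langle B^\top p-c^\top q+D^\top k,h\rangle .
\]
Its value is $\langle g(1),X[h](1)\rangle$ at $t=1$ and
$-\langle g(0),X[h](0)\rangle$ at $t=0$. Taking expectations gives
\eqref{dual1}.

(iii) The matrix $\Psi(\tau,t)$ is independent of $\mathcal F_t$, and each of
its moments is bounded in $(\tau,t)$. The bounds on $P[\Gamma]$ follow from
\eqref{adj2} and the conditional H\"older inequality. Fubini's theorem gives
the identity in \eqref{dual2}, and $\Gamma=I$ gives the inequality.
\end{proof}

The next lemma is Lindeberg's replacement argument.

\begin{lemma}\label{lem:2}
Let $f\in C^2(\R^n)$ with $|f_{XX}|\le L$. Let $\xi_1,\dots,\xi_N$ be
independent centered random vectors with finite third moments. For all
$S\in\mathbf S^n_+$ and $\eta>0$,
\[
\Big|\E f\Big(\sum_i\xi_i\Big)-\cG_{0,S}f(0)\Big|
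\le KL\Big(\eta^2+\frac1\eta\sum_i\E|\xi_i|^3+\Big|S-\sum_i\Cov\xi_i\Big|\Big),
\]
where $K$ depends only on $n$.
\end{lemma}

\begin{proof}
Put $f^\eta=\cG_{0,\eta^2I}f$. By \eqref{gauss}, $|f^\eta-f|\le nL\eta^2/2$.
Differentiating the Gaussian density once shows that the third derivatives of
$f^\eta$ are bounded by $KL/\eta$. Replace the $\xi_i$, one at a time, by
independent centered Gaussian vectors with the same covariances. By Taylor's
formula, the $i$th replacement changes the expectation of $f^\eta$ by at most
$KL\eta^{-1}\E|\xi_i|^3$. This proves the claim for $S'=\sum_i\Cov\xi_i$ in
place of $S$.

For $T\in\mathbf S^n_+$, \eqref{gauss} gives
$|\cG_{0,S+T}f-\cG_{0,S}f|\le\frac L2\tr T$. Since
$S+(S'-S)^+=S'+(S'-S)^-$, it follows that
$|\cG_{0,S}f-\cG_{0,S'}f|\le KL|S-S'|$.
\end{proof}

Fix an admissible $u$ with state $X$. Let $\mathcal V$ be the set of admissible
controls $v$ for which $v-u$ is bounded.

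\begin{lemma}\label{lem:3}
Let $(v_j)$ be a finite family in $\mathcal V$, and let $\alpha_j\ge0$ be
constants with sum $1$. Put
\begin{equation}\label{bars}
h_j=v_j-u,\qquad\bar h=\sum_j\alpha_jh_j,\qquad
\bar m=X[\bar h],\qquad\bar S=\sum_j\alpha_jS[h_j-\bar h].
\end{equation}
Then
\[
\II\Big[\sum_j\alpha_j\,\cG_{\bar m(t),\bar S(t)}\,l(t,\cdot,v_j(t))(X(t))\Big]\ge\inf J .
\]
\end{lemma}

\begin{proof}
In this proof constants may depend on $u$ and the $v_j$, but not on $N$.
Partition $[0,1]$ into intervals $T_1,\dots,T_N$ of length $1/N$. On an
auxiliary finite probability space, with expectation $\E'$, take independent
indices $\iota_1,\dots,\iota_N$ with law $(\alpha_j)$. Let
$v^\iota=v_{\iota_i}$ on $T_i$. For each value of $\iota$ this control is
admissible, so
\begin{equation}\label{avg}
\E'J(v^\iota)\ge\inf J .
\end{equation}
Put $Z_{ij}=X[(h_j-\bar h)\mathbf 1_{T_i}]$ and $\xi_i=Z_{i\iota_i}$. The state
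of $v^\iota$ is $X+\bar m+\sum_i\xi_i$. For fixed $(t,\omega)$ the vectors
$\xi_i$ are independent on the auxiliary space. They are centered, because
$\sum_j\alpha_j(h_j-\bar h)=0$.

By \eqref{repr} and the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{mom}
\sup_t\E|Z_{ij}(t)|^4\le KN^{-2}.
\end{equation}
We claim that, as $N\to\infty$,
\begin{equation}\label{lind}
\II\Big[\sum_i\E'|\xi_i|^3\Big]\to0,\qquad
\Big\|\sum_i\E'[\xi_i\xi_i^\top]-\bar S\Big\|_1\to0 .
\end{equation}
The first quantity is $O(N^{-1/2})$ by \eqref{mom}. For the second, note that
$\sum_i\E'[\xi_i\xi_i^\top]=\sum_j\alpha_j\sum_iZ_{ij}Z_{ij}^\top$. By
\eqref{repr}, $Z_{ij}(t)$ differs by at most $K/N$ from $\Lambda(t)\Phi(t)$
times the increment of $V[h_j-\bar h]$ over $T_i\cap[0,t]$. These differences
contribute $O(N^{-1/2})$ in $L^1$ to $\sum_iZ_{ij}Z_{ij}^\top$. The sums of
products of increments of a continuous semimartingale converge in probability
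to its quadratic variation. Thus, for each $t$,
\[
\sum_iZ_{ij}(t)Z_{ij}(t)^\top\to S[h_j-\bar h](t)\quad\text{in probability}.
\]
By \eqref{mom} these sums are bounded in $L^2(\Omega)$, uniformly in $t$ and
$N$. So they converge in $\|\cdot\|_1$, which proves \eqref{lind}.

For $t\in T_i$, delete the summand $\xi_i(t)$ from the state. By (H1) this
changes the integrand of $J(v^\iota)$ by at most
\[
L\Big(1+|v_{\iota_i}|+|X+\bar m|+\Big|\sum_{i'}\xi_{i'}\Big|+|\xi_i|\Big)|\xi_i| .
\]
By \eqref{mom} and the Cauchy--Schwarz inequality, the total change in
$\E'J(v^\iota)$ is $O(N^{-1/2})$. The remaining summands are independent of
$\iota_i$. So the $\E'$-mean of the new integrand is
\[
\sum_j\alpha_j\,\E'\,l\Big(t,X(t)+\bar m(t)+\sum_{i'\ne i}\xi_{i'}(t),v_j(t)\Big).
\]
By \eqref{mom}, the limits \eqref{lind} remain valid after the deletion. Apply
Lemma \ref{lem:2} for each $(t,\omega,j)$, and integrate. Letting $N\to\infty$
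and then $\eta\to0$, we find that $\E'J(v^\iota)$ converges to the expression
in the statement. Now use \eqref{avg}.
\end{proof}

The last lemma is the standard compactness and lower semicontinuity theorem
for Young measures, see \cite{V,B}.

\begin{lemma}\label{lem:4}
Let $(O,\mathcal O,\mathsf m)$ be a finite measure space and $\mathcal Z$ a
closed subset of a Euclidean space. Give the probability kernels from $O$ to
$\mathcal Z$ the narrow topology.
\begin{enumerate}
\item[(i)] If $F\ge0$ is measurable on $O\times\mathcal Z$ and continuous in
the second variable, then $\pi\mapsto\iint F\dd\pi\dd\mathsf m$ is lower
semicontinuous.
\item[(ii)] If $\psi:\mathcal Z\to[0,\infty)$ is continuous with compact
sublevel sets, then $\{\pi:\iint\psi\dd\pi\dd\mathsf m\le R\}$ is compact for
every $R<\infty$.
\end{enumerate}
\end{lemma}

We apply it to $O=[0,1]\times\Omega$ with the progressive $\sigma$-field and
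the measure $\nu\otimes\mathbb P$.

\bigskip\noindent\textit{Proof of Theorem \ref{thm:1}.} Let $u$ be
$\eps$-optimal, and write $g^0=l_X(t,X,u)$.

\medskip\noindent\textbf{Step 1 (A Lagrangian).}
Let $\mathcal Z=\R^n\times\mathbf S^n_+\times\R^{n_1}$, with points
$\zeta=(m,S,w)$. Put
\[
L_1=2L,\qquad L_2=\frac{LK_0}2,\qquad\kappa=\frac{2\eps}{\sigma^r},\qquad
\psi(\zeta)=L_1|m|^2+L_2|w|^2+\frac\kappa2(\tr S)^r .
\]
For $v\in\mathcal V$, set $h=v-u$ and
$f_v(t,\cdot)=l(t,\cdot,v(t))-l(t,\cdot,u(t))$. Both vanish at $t=0$ and
$t=1$. Define
\begin{align*}
F_v(t,\zeta)={}&\cG_{m,S}f_v(t,\cdot)(X)+\langle g^0+2L_1m,X[h]\rangle
+2L_2\langle w,Dh\rangle\\
&+\tfrac12\tr\Big(\big(\Gamma_{m,S}+\kappa(\tr S)^{r-1}I\big)S[h]\Big)-\psi(\zeta).
\end{align*}
This function is progressively measurable and continuous in $\zeta$. The
Hessian of $f_v$ is bounded by $2L$, so
\begin{equation}\label{taylor}
\big|\cG_{m,S}f_v(t,\cdot)(X)-f_v(t,X)\big|
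\le|\nabla f_v(t,X)|\,|m|+L(|m|^2+\tr S).
\end{equation}
Here $L|m|^2\le\psi/2$. The process $f_v(t,X)$ is integrable. The processes
$\nabla f_v(t,X)$, $g^0$, $X[h]$ and $Dh$ are square integrable. Moreover
$|\Gamma_{m,S}|\le L$ and $\|S[h]\|_r<\infty$. Young's inequality therefore
gives a process $Y_v$, independent of $\zeta$, such that
\begin{equation}\label{dom}
|F_v+\psi|\le Y_v+\tfrac34\psi,\qquad\II[Y_v]<\infty .
\end{equation}
Let $\mathcal Y$ be the convex set of kernels $\pi$ from $O$ to $\mathcal Z$
with $\II[\int\psi\dd\pi_t]<\infty$, and put
\[
\cL_v(\pi)=\II\Big[\int F_v(t,\zeta)\,\pi_t(\mathrm d\zeta)\Big].
\]
By \eqref{dom}, $\cL_v$ is finite and affine on $\mathcal Y$. It is upper
semicontinuous by Lemma \ref{lem:4}(i), applied to $Y_v-F_v\ge0$. Note that
\begin{equation}\label{Lu}
\cL_u(\pi)=-\II\Big[\int\psi\dd\pi_t\Big].
\end{equation}

\medskip\noindent\textbf{Step 2 (A kernel for each mixture).}
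Let $v_j$ and $\alpha_j$ be as in Lemma \ref{lem:3}. With the notation
\eqref{bars}, let $\bar\pi_t$ be the point mass at
$\bar\zeta(t)=(\bar m,\bar S,D\bar h)(t)$. Then $\bar\pi\in\mathcal Y$. We show
that
\begin{equation}\label{mix}
\sum_j\alpha_j\cL_{v_j}(\bar\pi)\ge-\eps .
\end{equation}
Since $X[\cdot]$ is linear and $S[\cdot]$ is quadratic,
\[
\sum_j\alpha_jX[h_j]=\bar m,\qquad\sum_j\alpha_jS[h_j]=\bar S+S[\bar h].
\]
Write $\bar l(v)=\cG_{\bar m,\bar S}\,l(t,\cdot,v)(X)$ and
$\bar\Gamma=\Gamma_{\bar m,\bar S}$. Then
\begin{align*}
\sum_j\alpha_jF_{v_j}(t,\bar\zeta)={}&\sum_j\alpha_j\bar l(v_j)-\bar l(u)
+\langle g^0,\bar m\rangle+L_1|\bar m|^2+\tfrac12\tr(\bar\Gamma\bar S)\\
&+L_2|D\bar h|^2+\tfrac12\tr\big(\bar\Gamma S[\bar h]\big)
+\tfrac\kappa2(\tr\bar S)^{r-1}\tr S[\bar h].
\end{align*}
By \eqref{gauss} and Taylor's formula,
\[
\bar l(u)=l(t,X+\bar m,u)+\tfrac12\tr(\bar\Gamma\bar S)
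\le l(t,X,u)+\langle g^0,\bar m\rangle+\tfrac L2|\bar m|^2
+\tfrac12\tr(\bar\Gamma\bar S).
\]
The terms $\tr(\bar\Gamma\bar S)$ cancel exactly, which is why no modulus of
continuity is needed. Dropping nonnegative terms and using
$|\bar\Gamma|\le L$, we obtain
\[
\sum_j\alpha_jF_{v_j}(t,\bar\zeta)\ge
\Big(\sum_j\alpha_j\bar l(v_j)-l(t,X,u)\Big)
+\Big(L_2|D\bar h|^2-\tfrac L2\tr S[\bar h]\Big).
\]
Apply $\II$. By Lemma \ref{lem:3}, the first bracket contributes at least
$\inf J-J(u)\ge-\eps$. By \eqref{dual2} and the choice of $L_2$, the second
contributes a nonnegative amount. This proves \eqref{mix}.

\medskip\noindent\textbf{Step 3 (One kernel for all controls).}
Let $v_1,\dots,v_N\in\mathcal V$ and $\eta>0$. We claim that the convex set
\[
\big\{(\cL_{v_1}(\pi),\dots,\cL_{v_N}(\pi)):\pi\in\mathcal Y\big\}\subset\R^N
\]
meets the open orthant $(-\eps-\eta,\infty)^N$. Otherwise a separating
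hyperplane gives weights $\alpha_j\ge0$ with sum $1$ such that
$\sum_j\alpha_j\cL_{v_j}\le-\eps-\eta$ on $\mathcal Y$. This contradicts
\eqref{mix}.

Consequently the closed subsets $\{\cL_v\ge-\eps-\eta\}$ of $\mathcal Y$, where
$v\in\mathcal V$ and $\eta>0$, have the finite intersection property. Those
with $v=u$ are compact, by \eqref{Lu} and Lemma \ref{lem:4}(ii). Hence there is
$\pi\in\mathcal Y$ with
\begin{equation}\label{all}
\cL_v(\pi)\ge-\eps\qquad\text{for all }v\in\mathcal V .
\end{equation}

\medskip\noindent\textbf{Step 4 (The multiplier and its size).}
Define
\[
\theta=2L_1\int m\dd\pi_t,\qquad\rho=2L_2\int w\dd\pi_t,\qquad
\Theta=\kappa\int(\tr S)^{r-1}\dd\pi_t .
\]
The fourth component of $\lambda$ is the $(m,S)$-marginal of $\pi$, which we
denote by the same letter. Taking $v=u$ in \eqref{all} gives
$\II[\int\psi\dd\pi_t]\le\eps$. Together with Jensen's inequality, this yields
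\[
\fm(\pi)^2\le\frac\eps{L_1},\qquad\|\theta\|_2^2\le4L_1\eps,\qquad
\|\rho\|_2^2\le4L_2\eps,
\]
\[
\fs_r(\pi)^r\le\frac{2\eps}\kappa=\sigma^r,\qquad
\|\Theta\|_{r'}\le\kappa\,\fs_r(\pi)^{r-1}\le\frac{2\eps}\sigma .
\]
This is \eqref{size}.

\medskip\noindent\textbf{Step 5 (The minimum condition).}
Use \eqref{dual1} with $g=g^0+\theta$ and \eqref{dual2} with
$\Gamma=\Gamma^\pi+\Theta I$. By \eqref{all},
\begin{equation}\label{integ}
\E\int_0^1\cH^\lambda(t,v(t))\dd t=\cL_v(\pi)+\II\Big[\int\psi\dd\pi_t\Big]\ge-\eps,
\qquad v\in\mathcal V .
\end{equation}
For almost every $(t,\omega)$ we have $\int(|m|^2+\tr S)\dd\pi_t<\infty$. At
such points $\cH^\lambda(t,\cdot)$ is continuous on $\UU$, by (H1) and
dominated convergence.

Let $\{e_i\}$ be dense in $\UU$. For $0<t<1$, list $u(t)$ and then those $e_i$,
$i\le N$, for which $|e_i-u(t)|+|l(t,0,e_i)|\le N$. Let $v^N(t)$ be the first
point of this list that minimizes $\cH^\lambda(t,\cdot)$ over the list. Then
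$v^N\in\mathcal V$, and
\[
0\le-\cH^\lambda(t,v^N(t))\uparrow\Delta^\lambda(t)\quad\text{a.e.\ as }N\to\infty .
\]
Monotone convergence in \eqref{integ} proves \eqref{main}. \hfill$\Box$

\section{The Proofs of the Corollaries and of Theorem \ref{thm:2}}

For a multiplier satisfying \eqref{size}, put
$Y=|p-p^0|+|q-q^0|+|k-k^0|+|\rho|$. By Lemma \ref{lem:1}(ii),
\begin{equation}\label{Y}
\E\int_0^1Y^2\dd t\le K\eps .
\end{equation}
Suppose that $\UU$ is bounded. Then $\|X\|_2\le K$, uniformly in $u$. Comparing
the Hamiltonians term by term and using the estimate \eqref{taylor}, we get,
for every bounded $\Gamma$,
\begin{equation}\label{comp}
\Delta[\Gamma]\le\Delta^\lambda+K\Big(Y+\big|P[\Gamma^\pi-\Gamma+\Theta I]\big|
+\int\big((1+|X|)|m|+|m|^2+\tr S\big)\dd\pi_t\Big).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:1}]
Since $1-2\delta>\beta$, we can fix $r$ so large that
\[
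r(1-\beta-2\delta)\ge1-2\delta,\qquad(1-2\delta)/r'\ge\beta .
\]
Apply Theorem \ref{thm:1} with $\sigma=\eps^{1-\beta}$, and put
$R=\eps^\delta$. The matrix $\Gamma^\pi(t)$ is an average of Hessians at the
points $X(t)+m+(\tau S)^{1/2}\xi$. Define $\Gamma(t)$ by the same average, with
the displacement $m+(\tau S)^{1/2}\xi$ replaced by $0$ whenever its length
exceeds $R$. The set in \eqref{hull} is compact and convex, so \eqref{hull}
holds.

Let $e(t)\in[0,1]$ be the probability of this replacement for given
$(t,\omega)$. Then $|\Gamma^\pi-\Gamma|\le2Le$. By Markov's inequality and the
Gaussian moment bounds,
\[
\II[e]\le\frac{4\,\fm(\pi)^2}{R^2}+K\Big(\frac{\fs_r(\pi)}{R^2}\Big)^r
\le K\eps^{1-2\delta}.
\]
Hence $\|e\|_{r'}\le\II[e]^{1/r'}\le K\eps^\beta$. Also
$\|\Theta\|_{r'}\le2\eps^\beta$. Integrate \eqref{comp}, using Lemma
\ref{lem:1}(iii) and \eqref{Y}. This gives
\[
\E\int_0^1\Delta[\Gamma]\dd t\le K\big(\eps+\eps^{1/2}+\eps^\beta+\eps^{1-\beta}\big)
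\le K\eps^\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:2}]
Take $r=1+j/2$ and $\sigma=\eps^{1/r}$ in Theorem \ref{thm:1}. Then
$r'=1+2/j\ge2\ge r$ and $\|\Theta\|_{r'}^{r'}\le K\eps$. Let
$\Gamma=l_{XX}(t,X,u)$, so that $\Delta[\Gamma]=\Delta^0$. We have
\[
|\Gamma_{m,S}-\Gamma|\le K\big(\min\{|m|,1\}+(\tr S)^{j/2}\big).
\]
For $j=2$ this uses that the linear term of the expansion around $X+m$ has
Gaussian mean zero. Since $jr'/2=r$ and $r'\ge2$, Jensen's inequality gives
$\|\Gamma^\pi-\Gamma\|_{r'}^{r'}\le K\eps$.

By \eqref{comp}, $\Delta^0/(1+|X|)$ is therefore bounded by a constant times a
sum of six nonnegative processes. Each of them has an $s$th moment at most
$K\eps$ under $\mathrm dt\otimes\mathbb P$, for some $s\in\{1,r,2,r'\}$. Apply
Markov's inequality to each, and note that $\eta^{-s}\le\eta^{-r'}$ for
$\eta\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
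Since the cost is separated,
$l^\pi(t,v)-l^\pi(t,u)=l_2(t,v)-l_2(t,u)$. Put
\[
H(t,v)=\langle B^\top p^0-c^\top q^0+D^\top k^0,v-u(t)\rangle+l_2(t,v)-l_2(t,u(t)).
\]
Let $v$ be any admissible control, and let $h=v-u$.

(a) Convexity and \eqref{dual1} give $J(v)-J(u)\ge\E\int_0^1H(t,v(t))\dd t$.
Put $Y_1=K(Y+|P[\Theta I]|)$, so that $\E\int_0^1Y_1^2\dd t\le K\eps$. Since
$|P[\Gamma^\pi]|\le K_0L$ and $\UU$ is bounded, there is a constant $K_3>0$
with
\[
\cH^\lambda(t,v')\le H(t,v')+Y_1|v'-u|+K_3|v'-u|^2,\qquad v'\in\UU .
\]
Take $v'=u+\tau h$ with $\tau=\mu/(2\mu+2K_3)$. By $\mu$-convexity,
$H(t,v')\le\tau H(t,v)-\mu\tau(1-\tau)|h|^2$. Therefore
\[
H(t,v)\ge-\frac{\Delta^\lambda}\tau-Y_1|h|+\frac\mu2|h|^2
\ge-\frac{\Delta^\lambda}\tau-\frac{Y_1^2}{2\mu}.
\]
Integration gives $J(v)-J(u)\ge-K\eps$.

(b) Put $\mu'=\mu/(1+|M|^2)$. Recall that $x[h](0)=0$ and $y[h](1)=Mx[h](1)$.
Strong convexity and \eqref{dual1} give
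\[
J(v)-J(u)\ge\E\int_0^1H(t,v(t))\dd t+\mu'\|X[h]\|_2^2 .
\]
Since $D=0$, \eqref{dual1} also shows that the integral equals
$\E\int_0^1\cH^\lambda(t,v(t))\dd t-\II[\langle\theta,X[h]\rangle]$. Hence
\[
J(v)-J(u)\ge-\eps-\frac{\|\theta\|_2^2}{4\mu'}\ge-K\eps .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKM} K. Bahlali, N. Khelfallah and B. Mezerdi, Necessary and
sufficient conditions for near-optimality in stochastic control of FBSDEs,
\textit{Systems Control Lett.} \textbf{58} (2009) 857--864.

\bibitem{B} E. J. Balder, On ws-convergence of product measures,
\textit{Math. Oper. Res.} \textbf{26} (2001) 494--518.

\bibitem{CL} F. H. Clarke and Yu. S. Ledyaev, Mean value inequalities in
Hilbert space, \textit{Trans. Amer. Math. Soc.} \textbf{344} (1994) 307--324.

\bibitem{EM} N. El Karoui and S. M\'el\'eard, Martingale measures and
stochastic calculus, \textit{Probab. Theory Related Fields} \textbf{84} (1990)
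83--101.

\bibitem{GKM} R. Gabasov, F. M. Kirillova and B. Mordukhovich, The
$\eps$-maximum principle for suboptimal controls, \textit{Dokl. Akad. Nauk
SSSR} \textbf{268} (1983) 525--529.

\bibitem{G} A. A. Goldstein, Optimization of Lipschitz continuous functions,
\textit{Math. Programming} \textbf{13} (1977) 14--22.

\bibitem{H} M. Hu, Stochastic global maximum principle for optimization with
recursive utilities, \textit{Probab. Uncertain. Quant. Risk} \textbf{2} (2017),
article 1.

\bibitem{HLW} J. Huang, X. Li and G. Wang, Near-optimal control problems for
linear forward-backward stochastic systems, \textit{Automatica} \textbf{46}
(2010) 397--404.

\bibitem{HHLW} E. Hui, J. Huang, X. Li and G. Wang, Near-optimal control for
stochastic recursive problems, \textit{Systems Control Lett.} \textbf{60}
(2011) 161--168.

\bibitem{JL} S. Ji and X. Liu, Soft-update MSA for nonconvex stochastic optimal
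control: theory and algorithms, arXiv:2610.30585.

\bibitem{JX} S. Ji and R. Xu, Global convergence of successive approximations
for non-convex stochastic optimal control problems, arXiv:2207.01876.

\bibitem{MS} Q. Meng and Y. Shen, A revisit to stochastic near-optimal
controls: the critical case, \textit{Systems Control Lett.} \textbf{82} (2015)
79--85.

\bibitem{MoS} M. Moussaoui and A. Seeger, Epsilon-maximum principle of
Pontryagin type and perturbation analysis of convex optimal control problems,
\textit{SIAM J. Control Optim.} \textbf{34} (1996) 407--427.

\bibitem{P} S. Peng, A general stochastic maximum principle for optimal control
problems, \textit{SIAM J. Control Optim.} \textbf{28} (1990) 966--979.

\bibitem{V} M. Valadier, Young measures, in \textit{Methods of Nonconvex
Analysis}, Lecture Notes in Math. 1446, Springer, 1990, 152--188.

\bibitem{W} Z. Wu, A general maximum principle for optimal control of
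forward-backward stochastic systems, \textit{Automatica} \textbf{49} (2013)
1473--1480.

\bibitem{Y} J. Yong, Optimality variational principle for controlled
forward-backward stochastic differential equations with mixed initial-terminal
conditions, \textit{SIAM J. Control Optim.} \textbf{48} (2010) 4119--4156.

\bibitem{ZHL} L. Zhang, J. Huang and X. Li, Necessary condition for near
optimal control of linear forward-backward stochastic differential equations,
arXiv:1203.1774.

\bibitem{Z} X. Y. Zhou, Stochastic near-optimal controls: necessary and
sufficient conditions for near-optimality, \textit{SIAM J. Control Optim.}
\textbf{36} (1998) 929--947.

\end{thebibliography}

\end{document}
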